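# On the mesh dependence of interior-reflective Newton methods for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-reflective Newton method of Coleman and Li was introduced together with experiments on an obstacle problem, in which the iteration count hardly changed under mesh refinement. We show that this behavior cannot be guaranteed. We consider one-sided obstacle problems with a positive load and $m$ mesh points per side, and the method with Newton directions and stepsizes at most one. From a small positive starting value that is independent of the mesh, $\Omega(m/\log m)$ iterations can be necessary to reach a fixed accuracy, even when no bound is active at the solution. In one space dimension this holds for every stepsize rule satisfying the Coleman–Li line search conditions. In two dimensions it holds for fixed data if the stepsizes are bounded away from zero. For perturbed, mesh-dependent data it holds for every line search that takes the unit step when that step is acceptable. The main tool is a local contraction theorem for the reflective iteration.

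*Keywords:* Box constraints; Interior-point method; Obstacle problem; Mesh dependence; Lower bound

## 1. Introduction

Our subject is the number of iterations that the interior-reflective Newton method [2] needs on the discrete obstacle problem

$$\min_{x\in\mathbb R^\Omega} f(x)=\int\Big(\tfrac12|\nabla x|^2+cx\Big),\qquad x\ge 0. \tag{1.1}$$

Here $\Omega=(0,1)^\nu\cap h\mathbb Z^\nu$, with $\nu\in\{1,2\}$ and $h=1/(m+1)$, and $x$ has prescribed values at the boundary nodes. The symbol $\int$ denotes $h^\nu$ times a sum over nodes or, in the case of $|\nabla x|^2$, a sum of squared difference quotients over edges.

Coleman and Li [2] prove global and quadratic convergence for a fixed problem. They motivate the method by a further property, for which they give experimental evidence: on an obstacle problem with lower and upper bounds, the iteration count stays between 11 and 14 as the number of variables grows from 900 to 10000 ([2, Table 1]; see also [3]). Such behavior is plausible for an interior method. The primal-dual active set method can release only one layer of nodes from the obstacle per iteration, and its iteration count grows under refinement; see Papadopoulos and Hintermüller [9] for a recent study. A strictly feasible method never fixes a variable, and its steps generally move every node.

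The purpose of this paper is to show that strict feasibility does not remove the difficulty. Throughout, the search direction is the Newton direction of [2], so the trust region is inactive, and the stepsizes are at most one. Stepsizes are called *admissible* if they are bounded below by a constant or, when $\nu=1$, if they satisfy the line search conditions of [2]. We prove three results.

1. Suppose the starting point is at most $\varepsilon$ on a cube of half-width $R$, the gradient is bounded above there, and $\varepsilon\le\gamma R^8$. With admissible stepsizes and $m$ large, the iterates stay at most $2\varepsilon$ on the middle of the cube for $\gamma Rm/\log m$ iterations, wherever the solution lies (Theorem 13). The constant $\gamma>0$ is independent of $m$. For example, $c\equiv1$ with boundary value 1 and $x_1\equiv\varepsilon$ requires $\Omega(m/\log m)$ iterations to bring the objective within $1/100$ of its minimum (Corollary 14).
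2. With admissible stepsizes, the same delay occurs for starting points in any fixed maximum-norm neighborhood of the solution of a model problem (Corollary 15). The local convergence theorem of [2] therefore has no mesh-independent version in this norm.
3. For $\nu=2$ the lower bound on the stepsizes can be dropped, provided that the unit step is taken when acceptable and that we may perturb the load and the starting point in a mesh-dependent way (Theorem 16).

For $\nu=1$ the bound is nearly linear in the number $n$ of variables. By comparison, a path-following method started at a centered point reduces the duality gap by a fixed factor in $O(\sqrt n)$ iterations [8].

The earlier negative results on this scaling that we know of are of a different kind. Fast local convergence can be lost at degenerate solutions, which led to the modifications in [5,6]. The closest result is due to Ulbrich and Ulbrich [10]. For problems in $L^p$, they show that shortening the Newton step to remain interior can force very small stepsizes arbitrarily near a solution. Reflection avoids that shortening, and our bounds hold for unit steps. The layer argument for active set methods does not apply either, because it needs variables that lie exactly on the obstacle. Here the starting point is at a fixed distance from the obstacle, and the main task is to prove that the iteration itself reduces this distance to $O(h^2)$ in the wrong place.

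The paper is arranged as follows. Section 2 writes the method as a difference equation. Section 3 bounds the speed at which a region of small values can shrink, and Section 4 relates this speed to the line search. Section 5 proves that the iterates contract toward the obstacle inside such a region. The lower bounds are derived in Section 6, and Section 7 contains concluding remarks.

We write $a_\pm=\max(\pm a,0)$, and $\Delta$ for the $(2\nu+1)$-point Laplacian. The subscript $k$ is the iteration number, nodes are denoted by $p,q$, and $x_*$ is the solution of (1.1). For a given center $o$, let $Q_R=\{p\in h\mathbb Z^\nu:|p-o|_\infty\le R\}$. The *maximum principle* is the following fact: if $W\ge0$, $(-\Delta+W)v\ge0$ on a finite set of nodes, and $v\ge0$ at the outside neighbors of that set, then $v\ge0$ on the set.

**Load and boundary assumption.** The load satisfies $1\le c\le\Lambda$, the boundary values lie in $[0,1]$, and $0<x_1\le1$.

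Unless stated otherwise, $C$ and $\gamma$ denote positive constants that depend only on $\Lambda$ and on the parameters $\rho,\sigma_u$ below. They may change from line to line.

## 2. The reflective Newton iteration on a mesh

Up to the factor $h^\nu$, the gradient of $f$ is $g=g(x)=c-\Delta x$. For the bounds $x\ge0$, the diagonal matrix added to the Hessian in [2, (2.8)] has entries $g_+/x$, and the reflective path is $\alpha\mapsto|x+\alpha s|$. This gives the iteration in Fig. 1.

> For $k=1,2,\dots$
> 1. Set $g_k=c-\Delta x_k$ and $V_k=(g_k)_+/x_k$.
> 2. Solve $(-\Delta+V_k)s_k=-g_k$ in $\Omega$, with $s_k=0$ on the boundary.
> 3. Choose $\alpha_k\in(0,1]$ such that $x_k+\alpha_ks_k$ has no zero in $\Omega$.
> 4. Set $x_{k+1}=|x_k+\alpha_ks_k|$.

Fig. 1. The interior-reflective Newton method for (1.1).

This is the method of [2, Fig. 10] with an inactive trust region and with the degeneracy safeguard $\tau_\epsilon$ set to zero. With stepsizes near one it is the local method of [2, Fig. 11].

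**Definition 1.** Fix $\rho,\sigma_u\in(0,1)$. A stepsize $\alpha_k$ is *admissible* if $\alpha_k\ge\rho$, or if $\nu=1$ and

$$f(x_{k+1})>f(x_k)+\sigma_u\alpha_k\int g_ks_k. \tag{2.1}$$

For $\nu=1$ this is implied by condition 2(c) of [2, Fig. 9]. That algorithm also imposes the decrease condition

$$f(x_{k+1})<f(x_k)+\sigma_l\alpha_k\int g_ks_k, \tag{2.2}$$

which plays no part in our arguments until Theorem 16.

When discussing one step we omit $k$ and write

$$L=-\Delta+V,\qquad w=x+s,\qquad y=x+\alpha s=(1-\alpha)x+\alpha w,\qquad x^+=|y|.$$

Since $Vx=g_+$, the Newton equation gives

$$Lw=g_+-c,\qquad \Delta w=c-V(x-w),\qquad -\Delta s=g_--Vw, \tag{2.3}$$

$$g(y)=(1-\alpha)g-\alpha Vs. \tag{2.4}$$

**Lemma 1.** *Every step satisfies $0<x\le1$, $|w|\le1$ and $|s|\le1$.*

**Proof.** Suppose $0<x\le1$. Then $L(1-w)=V(1-x)+c\ge0$ and $L(1+s)=V-g\ge V(1-x)\ge0$. The maximum principle gives $-1\le s\le w\le1$. Hence $0<x^+\le1$, and the result follows by induction. □

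## 3. Screening by a region of small values

Where $x$ is of size $K$, the operator $L$ damps outside influences over distances of order $\sqrt K$. This needs proof, because $V$ may vanish at many nodes. For $h^2\le K\le1$ define

$$\Phi(p)=\sum_{i=1}^\nu2\cosh\frac{p_i-o_i}{4\sqrt K},\qquad \varphi=\sqrt\Phi .$$

Direct calculation and the concavity of the square root give

$$\Delta\Phi\le\frac{\Phi}{8K},\qquad \Delta\varphi\le\frac{\varphi}{16K},\qquad 1\le\varphi(p)\,e^{-|p-o|_\infty/(8\sqrt K)}\le2. \tag{3.1}$$

The values of $\varphi$ at neighboring nodes differ by a factor of at most 2.

**Lemma 2.** *Let $A>0$, and suppose that $U=\{A\varphi\le K\}\subset\Omega$ and $x\le K+A\varphi$ on $U$. Put $S=\max_U|s|$. Then, on $U$,*

$$\max(w,-s)\le K+A(3+4S/K)\varphi,\qquad x^+\le K+A(1+2\alpha+4\alpha S/K)\varphi .$$

**Proof.** Let $U^\circ$ consist of the nodes of $U$ whose neighbors all lie in $U$. On $U$ we have $x\le2K$. Thus $v=4-x/K$ lies in $[2,4]$, and

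$$K\,Lv=c-g+g_+\frac{4K-x}{x}\ge1 .$$

Let $F=\sqrt{v\Phi}$, so that $\varphi\le F\le2\varphi$. The geometric mean is concave, and therefore, on $U^\circ$,

$$LF\ge\frac F2\Big(\frac{Lv}{v}-\frac{\Delta\Phi}{\Phi}\Big)\ge\frac{F}{16K}.$$

Put $\Psi=K+A\varphi+A(1+2S/K)F$. By (3.1), $L\Psi\ge V(K+A\varphi)\ge g_+$ on $U^\circ$, whereas $Lw\le g_+$ and $L(-s)\le g_+$.

On $U\setminus U^\circ$ we have $A\varphi\ge K/2$, so $\Psi\ge x+S\ge\max(w,-s)$. The maximum principle gives $\max(w,-s)\le\Psi$ on $U$, which proves the first inequality. The second follows from $|w|\le\max(w,-s)$ and $x^+\le(1-\alpha)x+\alpha|w|$. □

Now suppose that $x_j\le K$ on $Q_R\subset\Omega$. Starting from $A_j=Ke^{-R/(8\sqrt K)}$, define for $k\ge j$

$$U_k=\{A_k\varphi\le K\},\qquad S_k=\max_{U_k}|s_k|,$$

$$\ell_k=8\sqrt K\log\Big(1+2\alpha_k+\frac{4\alpha_kS_k}{K}\Big),\qquad A_{k+1}=A_ke^{\ell_k/(8\sqrt K)}, \tag{3.2}$$

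with $S_k=0$ if $U_k$ is empty. The number $\ell_k$ is the width lost in step $k$.

**Lemma 3.** *Let $0<\xi\le1$, $l\ge j$, and*

$$R'=R-\sum_{k=j}^{l-1}\ell_k-8\sqrt K\log\frac{14}{\xi K}.$$

*For $j\le k\le l$ we have $x_k\le2K$ on $U_k$, $Q_{R'}\subset U_k$, and $\max(x_k,w_k,-s_k)\le(1+\xi)K$ on $Q_{R'}$.*

**Proof.** By (3.1), $U_j\subset Q_R$, and the sets $U_k$ decrease. Lemma 2 and induction give $x_k\le K+A_k\varphi$ on $U_k$. On $Q_{R'}$, (3.1) gives $A_k\varphi\le\xi K^2/7$. Since $3+4S_k/K\le7/K$ by Lemma 1, the remaining claims follow from Lemma 2. □

The bound $\ell_k\le8\sqrt K\log(7/K)$ always holds. Taking $\xi=1$, we obtain the following.

**Corollary 4.** *Let $h^2\le K\le1$ and $x_j\le K$ on $Q_R\subset\Omega$. For any stepsizes in $(0,1]$ and any $i\ge0$, we have $x_{j+i}\le2K$ on the concentric cube of half-width $R-8(i+1)\sqrt K\log(14/K)$.*

For fixed $K$ this gives only a bounded number of iterations. To obtain a bound that grows with $m$, we must show that $K$ decreases quickly enough for the lost widths to be summable.

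## 4. Reflective line search

The decrease of $K$ will be governed by the sum of the stepsizes. We therefore need $\ell_k$ to be small in proportion to $\alpha_k$. The first lemma says that (2.1) permits a short step only when the Newton direction is itself short. Put

$$\lambda^2=-\int gs=\int\big(|\nabla s|^2+Vs^2\big).$$

**Lemma 5.** *If $\nu=1$, $\alpha\le1-\sigma_u$ and (2.1) holds, then $\lambda\le C(\alpha+h)$.*

**Proof.** We may assume $\lambda>0$. Put $t=\alpha\lambda$, $b=5\sqrt t+3h$, and $Z=\{p\in\Omega:x(p)<t\}$. Since $|s|\le\lambda$, the function $y_-$ vanishes outside $Z$. Also $y_-\le\alpha|s|$.

Let $p<q$ belong to $Z$, with $d=q-p\ge b$. Put $H=\max_{[p,q]}x$ and $J=\int_{(p,q)}V$. We have $-\Delta x\le HV-1$ on $(p,q)$, and the Green function of this interval is at most $d/4$. Hence

$$0<x(r)\le t+\tfrac14dHJ-\tfrac12(r-p)(q-r)\qquad(p\le r\le q).$$

If $H\ge2t$, evaluation at a maximizer of $x$ gives $J\ge2/d$. If $H<2t$, evaluate at a node nearest the midpoint. There $\frac12(r-p)(q-r)\ge d^2/9\ge2t$, and again $J\ge2/d$.

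Let $\lambda_{pq}^2$ be the contribution to $\lambda^2$ of the edges and interior nodes of $[p,q]$. The minimum of $|s|$ on this interval is at most $\sqrt{d/2}\,\lambda_{pq}$, and the oscillation of $s$ is at most $\sqrt d\,\lambda_{pq}$. Thus

$$\max_{[p,q]}|s|\le2\sqrt{q-p}\;\lambda_{pq}. \tag{4.1}$$

Inequality (4.1) also holds for $q=1$ and any $p$, since $s(1)=0$.

If $Z$ is nonempty, select $p_1<\dots<p_N$ from $Z$ greedily from the left, with gaps at least $b$, and put $p_{N+1}=1$. The intervals $[p_i,p_i+b)$, $i\le N$, cover $Z$. By (4.1) and the Cauchy–Schwarz inequality,

$$\int y_-\le\alpha\int_Z|s|\le2\alpha(b+h)\lambda .$$

Taking absolute values does not increase $\int|\nabla y|^2$, so $f(x^+)\le f(y)+2\Lambda\int y_-$. Condition (2.1) now yields

$$-\sigma_u\alpha\lambda^2<-\alpha\lambda^2+\tfrac12\alpha^2\lambda^2+4\Lambda\alpha\lambda\big(5\sqrt{\alpha\lambda}+4h\big).$$

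Therefore $(1-\sigma_u)\lambda\le8\Lambda(5\sqrt{\alpha\lambda}+4h)$, and the result follows. □

**Lemma 6.** *In the setting of (3.2), if $\alpha_k$ is admissible and $Q_{5\sqrt K}\subset U_k$, then $\ell_k\le C\alpha_kK^{1/8}$.*

**Proof.** If $\alpha\ge\min(\rho,1-\sigma_u)$, use $\ell_k\le8\sqrt K\log(7/K)$. Otherwise $\nu=1$ and Lemma 5 applies.

In that case choose a multiple $b$ of $h$ in $[3\sqrt K,4\sqrt K]$. The set $U_k$ is a mesh interval of length at least $8\sqrt K$, so each of its nodes lies in a mesh interval $I\subset U_k$ of length $2b$. Let $\zeta$ be the tent function of height one on $I$. Since $0<x\le2K$ on $I$,

$$2K\int_IV\ge\int\zeta g=\int\zeta c-\int x\,\Delta\zeta\ge b-\frac{4K}{b}\ge\sqrt K .$$

Hence $\min_I|s|\le\sqrt2K^{1/4}\lambda$. The oscillation of $s$ on $I$ is at most $\sqrt8K^{1/4}\lambda$. It follows that $S_k\le5K^{1/4}\lambda\le CK^{1/4}(\alpha+h)$.

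Using $\log(1+a+a')\le a+\sqrt{a'}$ for $a,a'\ge0$, and $h\le\sqrt K$, we get

$$\ell_k\le8\sqrt K\big(2\alpha+C\alpha hK^{-3/4}+C\alpha K^{-3/8}\big)\le C\alpha K^{1/8}.\qquad\square$$

## 5. Contraction toward the obstacle

The main result of this section is Theorem 11. Inside a screened region, steps of total size 3 reduce the upper bound on $x$ by a fixed factor. The result holds for all stepsizes in $(0,1]$.

There are two obstructions. A large positive gradient can hold the Newton point $w$ close to $x$. Also, reflection can turn a negative value of $w$ into a value as large as the previous bound. We deal with the first by controlling the complementarity product

$$z=xg_+,$$

and with the second by using the history of the iteration.

Only the pointwise relations of Section 2 are used here. We may therefore work on $h\mathbb Z^2$, regarding a function of one variable as constant in the other. The substitution

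$$p\to p/\sqrt K,\qquad h\to h/\sqrt K,\qquad (x,s,w,z)\to(x,s,w,z)/K,\qquad V\to KV \tag{5.1}$$

preserves these relations and leaves $c$ and $g$ unchanged. In this section we use the rescaled variables. We assume $h\le h_0$, where $h_0\le1/4$ is a sufficiently small constant depending only on $\Lambda$.

Let $B_r(p)$ be the set of nodes within Euclidean distance $r$ of $p$. The words "near $p$" mean "on $B_{25}(p)$". Put $|q|_h=\max(|q|,h)$, and let $|Dv|(p)$ be the largest of the four quotients $|v(q)-v(p)|/h$ over the neighbors $q$ of $p$. For $\mu\ge0$ define

$$N_r\mu(p)=\int_{q\in B_r(p)}\Big(1+\log\frac r{|q-p|_h}\Big)\mu(q),\qquad N=N_1 .$$

This is a discrete form of the Kato norm used for Schrödinger operators [1].

**Definition 2.** A step is *normalized* on a set of interior nodes if $x\le1$, $w\le1$ and $s\ge-1$ on that set.

We need two published results on $\mathbb Z^2$. The first is the expansion of the potential kernel [7, Theorem 4.4.4]. After scaling, it gives a function $\Gamma$ such that $-\Delta\Gamma$ equals $h^{-2}$ at the origin and zero elsewhere, and

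$$\Gamma(q)=-\frac1{2\pi}\log|q|_h+O\big(h^2/|q|_h^2\big).$$

The second is that the exit distribution of simple random walk from the center of a disc is comparable to the uniform distribution on the boundary nodes [7, Lemma 6.3.7]. They have the following standard consequences.

**(F1)** Multiply $\Gamma$ plus a large constant by a smooth radial cutoff that equals one on the unit disc and vanishes outside the disc of radius 2. The result is a kernel $G\ge0$ with $G\ge\gamma(1+\log(1/|q|_h))$ on $B_1(0)$, $|DG|\le C/|q|_h$, and $\int|\Delta G|\le C$. Moreover,

$$v=-G*\Delta v-E*v$$

for every $v$, where $E$ is supported in $B_3(0)$ and $|E|+|DE|\le C$. In particular, bounds on $v$ and $\Delta v$ in a fixed disc give a bound on $|Dv|$ at its center, uniformly for small $h$. We call this the *interior estimate*.

**(F2)** By comparison with $\Gamma$, the Dirichlet Green function $\mathcal G$ of $B_{20}(p)$ satisfies $\mathcal G(q,q')\le C(1+\log_+(1/|q-q'|_h))$, and $\mathcal G(p,q)\ge\gamma$ for $q\in B_{10}(p)$.

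**(F3)** Let $r\ge h$ and $v\ge0$ on $B_{3r}(q)$. Averaging exit distributions over the radius gives the mean value inequalities

$$\operatorname{avg}_{B_r(q)}v\le C\big(v(q)+r^2\big)\quad\text{if }\Delta v\le\Lambda\text{ on }B_{2r}(q),$$

$$v(q)\le C\big(\operatorname{avg}_{B_r(q)}v+r^2\big)\quad\text{if }\Delta v\ge-\Lambda\text{ on }B_{2r}(q).$$

We also record an inequality for $\psi=w_-$. Where $w<0$, (2.3) gives $\Delta\psi\ge-\Delta w\ge g_+-c$. Elsewhere $\Delta\psi\ge0$. Hence

$$\Delta\psi+\Lambda\ge g_+\mathbf 1_{\{\psi>0\}}\ge0. \tag{5.2}$$

Reflection can create large values of $z$ at single nodes. The next lemma shows that their total effect is bounded.

**Lemma 7.** *There is a constant $C_1$ such that, if a step is normalized near $p$, then $z^+=x^+g(x^+)_+$ satisfies*

$$Nz^+(p)\le(1-\tfrac34\alpha)Nz(p)+C_1\alpha .$$

**Proof.** At a node with $y>0$ we have $g(x^+)\le g(y)$. If $g\le0$ there, then $z^+=0$ by (2.4). If $g>0$, then (2.4) gives $y/x+g(y)/g=2-\alpha$, and so $z^+\le(1-\alpha/2)^2z$.

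At a node with $y<0$ we have $s<0$, $x^+\le\alpha\psi$, and $g(x^+)\le2c-g(y)\le2\Lambda+g_-$. In all cases, therefore,

$$z^+\le(1-\tfrac34\alpha)z+\alpha\psi(2\Lambda+g_-).$$

Since $0\le\psi\le1$, it suffices to prove that $(G*(\psi g_-))(p)\le C$.

Put $\mu=\Delta\psi+\Lambda\ge0$. On $B_6(p)$ we have $G*\mu=(\Delta G)*\psi+\Lambda\int G\le C$. Since $|\Delta\psi|\le\mu+\Lambda$, and $B_6(p)$ is covered by a bounded number of unit discs,

$$(G*|\Delta\psi|)(p)+\int_{B_6(p)}|\Delta\psi|\le C. \tag{5.3}$$

Now $g_-=g_+-c+\Delta x$, so (5.2) gives $\psi g_-\le\mu+\psi\Delta x$. Write $G_p=G(\cdot-p)$. Summation by parts, the bound $0<x\le1$, and the discrete product rule give

$$\int G_p\psi\,\Delta x\le\int|\Delta(G_p\psi)|\le\int|\Delta G_p|+\int G_p|\Delta\psi|+4\int|DG_p||D\psi| .$$

The first two terms are bounded. By (F1), $|D\psi|\le|DG|*|\Delta\psi|+C$ on $B_3(p)$. The bound $|DG|\le C/|q|_h$ implies

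$$(|DG|*|DG|)(q)\le C\big(1+\log_+(1/|q|_h)\big)\mathbf 1_{\{|q|\le6\}} .$$

The last term is thus also bounded, by (5.3). □

Fix a constant $M\ge10C_1$, large enough that $0\le\mu\le\Lambda$ implies $N\mu\le M$. The next lemma uses a discrete version of the exponential lower bound of Grigor'yan and Verbitsky [4].

**Lemma 8.** *For each $a>0$ there is $\eta(a)>0$ with the following property. Suppose that $Nz\le M$, $v\ge0$ and $0\le\omega\le1$ near $p$, and that $(-\Delta+4z+2)v\ge\omega$ on $B_{20}(p)$. If $\int_{B_{10}(p)}\omega\ge a$, then $v(p)\ge\eta(a)$.*

**Proof.** Put $W=4z+2$, $H=\mathcal G\omega$ and $Y=\mathcal G(WH)$. By (F2), $0<H\le C$ and $0\le Y\le C$ on $B_{20}(p)$, and $H(p)\ge\gamma a$.

Let $F=He^{-Y/H}$ on $B_{20}(p)$, and $F=0$ outside. The function $(H,Y)\mapsto He^{-Y/H}$ is convex and positively homogeneous. It therefore lies above each of its tangent planes, also at $(0,0)$. With $t=Y/H$ this gives

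$$-\Delta F\le e^{-t}(1+t)\,\omega-e^{-t}WH\le\omega-WF .$$

By the maximum principle, $v(p)\ge F(p)\ge\gamma a\,e^{-C/(\gamma a)}$. □

**Lemma 9.** *There is a constant $\eta_0\in(0,1)$ such that, if a step is normalized and $Nz\le M$ near $p$, then*

(a) $w(p)\le1-\eta_0$;

(b) *$1+s(p)<\eta(a)$ implies $\int_{B_{10}(p)}\min(1+s,\frac12)<a$.*

**Proof.** (a) Let $v=\min(1-w,\frac12)$. Where $v<\frac12$, (2.3) gives $-\Delta v\ge1-V(x-w)$. If $x>w$ at such a node, then $x>\frac12$, so $V=z/x^2\le4z$, and $x-w\le v$. Thus $-\Delta v+4zv\ge1$ wherever $v<\frac12$. Where $v=\frac12$ we have $-\Delta v\ge0$ and $2v=1$. Apply Lemma 8 with $\omega=1$.

(b) Let $v=\min(1+s,\frac12)$. Where $v<\frac12$, (2.3) gives $-\Delta v\ge-Vw$. If $w>0$ at such a node, then $x>-s>\frac12$ and $w\le v$. Hence $-\Delta v+4zv\ge0$, and this also holds where $v=\frac12$. Apply Lemma 8 with $\omega=2v$. □

It remains to keep $w$ away from $-1$. We can do so when the highest values of $x$ are close to those of an almost subharmonic function. The proof follows the idea of Hopf's boundary point lemma.

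**Lemma 10.** *There is a constant $\delta\in(0,1)$, and for each $\beta\in(0,\delta]$ a number $\eta_\beta>0$, with the following property. Suppose that near $p$ a step is normalized, $Nz\le M$, and some function $u$ satisfies*

$$0\le u\le1,\qquad\Delta u\ge-\Lambda,\qquad u-\delta\le x\le\max(u+\delta,\,1-\beta). \tag{5.4}$$

*Then $w(p)\ge-1+\eta_\beta$.*

**Proof.** We shall choose constants $0<r\le r_0\le\frac12$, depending only on $\Lambda$. Put

$$\delta=r^2,\qquad\kappa=8/\beta,\qquad a=r^4/\kappa,\qquad\eta_\beta=\min(\eta(a),1/\kappa),$$

and require $h_0\le r/10$. Let $e=1+s\ge0$. Suppose that $w(p)<-1+\eta_\beta$. Since $w=x+e-1$, we have $e(p)<\eta_\beta$ and $\psi(p)>\frac12$.

Let $T=\{q\in B_4(p):x(q)>1-\beta\}$, and let $d$ be the distance from $p$ to $T$, with $d=\infty$ if $T$ is empty. For $q\in T$, (5.4) gives $1-u(q)\le2\delta$. Applying (F3) to $1-u$ and using $1-x\le1-u+\delta$, we obtain

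$$\operatorname{avg}_{B_t(q)}(1-x)\le C(\delta+t^2)\qquad(q\in T,\ h\le t\le1). \tag{5.5}$$

*Lower bound for $d$.* If $d\le r_0$, then $B_{r_0}(p)\subset B_{2r_0}(q)$ for some $q\in T$. We have $\psi\le1-x$, so (5.2), (F3) and (5.5) give $\frac12<\psi(p)\le Cr_0^2$. Fix $r_0$ so small that this is false. Then $d>r_0$.

*Upper bound for $d$.* Put $F=1-x+\kappa e\ge0$. By (2.3),

$$-\Delta F=c-g+\kappa(g_--Vw)\ge1-V(x+\kappa w).$$

At a node of $B_4(p)\setminus T$ with $F<4$ we have $e<\beta/2$. Hence $w<-\beta/2$, $x+\kappa w<0$, and $-\Delta F\ge1$.

Compare $F$ with

$$\pi(q)=\tfrac14\big(\min(d,4)^2-|q-p|^2\big),$$

which satisfies $-\Delta\pi=1$ and $\pi\le4$. Every node near $p$ with $F<\pi$ is of the kind just described. By the maximum principle there is no such node. In particular $\pi(p)\le F(p)\le2$, so $d\le\sqrt8$.

*Contradiction.* Let $q\in T$ be nearest to $p$. A fixed fraction of the nodes of $B_r(q)$ lie within distance $d-r/4$ of $p$, and at these nodes $\pi\ge r_0r/16$. On the other hand,

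$$\pi_+\le\min(F,4)\le1-x+\kappa\min(e,\tfrac12).$$

Average over $B_r(q)$, using (5.5) and Lemma 9(b). This gives

$$r_0r\le C\big(\delta+r^2+\kappa a/r^2\big)=3Cr^2,$$

with $C$ independent of $r$ and $\beta$. Choosing $r<r_0/(3C)$ gives a contradiction. □

**Theorem 11.** *There is a constant $\xi\in(0,\frac14]$ with the following property. Suppose that steps $j,\dots,l-1$ are normalized on $B_{100}(p)$, that $Nz_j\le M$ there, and that $\sum_{k=j}^{l-1}\alpha_k\ge3$. Then*

$$x_l(p)\le1-2\xi,\qquad Nz_l(p)\le M/4 .$$

**Proof.** By Lemma 7, $Nz_k\le M$ on $B_{75}(p)$ for $j\le k\le l$, and

$$Nz_l(p)\le e^{-9/4}M+\tfrac43C_1\le M/4 .$$

By Lemma 9(a), $w_k\le1-\eta_0$ on $B_{50}(p)$ for $j\le k<l$.

Put $\delta_0=\min(\delta/2,\eta_0/4)$ and $\beta=\delta_0^2/2$. Call a step *long* if its stepsize exceeds $1-\delta_0$. We claim that (5.4) holds near $p$ for every $x_k$ with $k<l$ and $\sum_{i=j}^{k-1}\alpha_i\ge1$. There are two cases.

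(i) Some step $i$ with $j\le i<k$ is long, and the stepsizes strictly between $i$ and $k$ sum to at most $\delta_0$. Normalized steps have $|s|\le1$, so $\big|x_k-|w_i|\big|\le2\delta_0$. Take $u=(w_i)_-$. Then (5.4) follows from (5.2) and $w_i\le1-\eta_0$.

(ii) Otherwise $x_k$ is immediately preceded by a run of steps, none of them long, whose sizes sum to more than $\delta_0$. In such a step, $x^+\le\alpha\le1-\delta_0$ where $y<0$, and $1-x^+\ge(1-\alpha)(1-x)+\alpha\eta_0$ where $y>0$. So $v=\min(1-x,\delta_0)\ge0$ obeys $v^+\ge(1-\alpha)v+\alpha\delta_0$. It follows that $1-x_k\ge\delta_0(1-e^{-\delta_0})\ge\beta$. Take $u=0$.

This proves the claim. For these $k$, Lemma 10 gives $|w_k(p)|\le1-\eta$, where $\eta=\min(\eta_0,\eta_\beta)$. Hence

$$x_{k+1}(p)\le(1-\alpha_k)x_k(p)+\alpha_k(1-\eta).$$

The corresponding stepsizes sum to at least one, so $x_l(p)\le1-\eta(1-e^{-1})\le1-\eta/2$. Take $\xi=\eta/4$. □

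## 6. Lower bounds on the number of iterations

We return to the original variables and extend $z$ by zero outside $\Omega$. We say that an iterate has property $P(K,R)$ if

$$x\le(1-\xi)K\quad\text{and}\quad N_{\sqrt K}\,z\le MK^2\quad\text{on }Q_R\subset\Omega .$$

Under (5.1) the second condition becomes $Nz\le M$. The next lemma combines screening and contraction.

**Lemma 12.** *There is a constant $C_2$ with the following property. Let the stepsizes be admissible, and let $x_j$ have property $P(K,R)$, where $h^2/h_0^2\le K\le1$ and $R\ge2C_2K^{1/8}$. Let $l\le\infty$ be the first index with $\sum_{k=j}^{l-1}\alpha_k\ge3$, where $l=\infty$ if there is none. Put $R^+=R-C_2K^{1/8}$. Then $x_k\le K$ on $Q_{R^+}$ for all finite $k$ with $j\le k\le l$. If $l<\infty$, then $x_l$ has property $P((1-\xi)K,R^+)$.*

**Proof.** Apply Lemma 3 with $(1-\xi)K$ in place of $K$. The stepsizes under consideration sum to at most 4. As long as Lemma 6 applies, the total width lost in Lemma 3 is therefore at most $CK^{1/8}$, with $C$ independent of $C_2$.

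Choose $C_2\ge C+100$. Then the remaining half-width exceeds $5\sqrt K$, and Lemma 3 shows that Lemma 6 applies to the next step as well. By induction, for all the indices in question,

$$\max(x_k,w_k,-s_k)\le(1+\xi)(1-\xi)K\le K\quad\text{on }Q_{R^++100\sqrt K}.$$

If $l<\infty$, rescale by (5.1) and apply Theorem 11 at each node of $Q_{R^+}$. This gives

$$x_l\le(1-2\xi)K\le(1-\xi)^2K,\qquad N_{\sqrt K}\,z_l\le\tfrac14MK^2\le M(1-\xi)^2K^2 .$$

The result follows because $N_r$ increases with $r$. □

We can now prove the main result.

**Theorem 13.** *Under the load and boundary assumption there are constants $\gamma,C>0$, depending only on $\Lambda,\rho,\sigma_u$, with the following property. Let $0<R\le\frac12$, $Q_R\subset\Omega$, $0<\varepsilon\le\gamma R^8$ and $m\ge C/\sqrt\varepsilon$. Suppose that*

$$x_1\le\varepsilon\quad\text{and}\quad g(x_1)\le\Lambda\quad\text{on }Q_R .$$

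*If $\{x_k\}$ is generated as in Fig. 1 with admissible stepsizes, then*

$$x_k\le2\varepsilon\ \text{ on }Q_{R/2}\qquad\text{for all }k\le\gamma R\,\frac m{\log m}.$$

**Proof.** Put $K_i=2\varepsilon(1-\xi)^{i}$ for $i\ge0$, and $K_*=h^2/h_0^2$. For suitable $\gamma$ and $C$ we have

$$K_*\le\varepsilon,\qquad\sqrt{K_0}\le R/8,\qquad C_2\sum_{i\ge0}K_i^{1/8}\le R/8 .$$

Since $z_1\le\Lambda\varepsilon$ on $Q_R$, the choice of $M$ shows that $x_1$ has property $P(K_0,7R/8)$.

Apply Lemma 12 successively with $K_0,K_1,\dots$, as long as $K_i\ge K_*$. The half-width stays at least $3R/4$, and all the iterates covered satisfy $x_k\le2\varepsilon$ on $Q_{3R/4}$. If $l=\infty$ in some application, the proof is complete.

Otherwise we reach an index $j$ with $x_j\le K_*$ on $Q_{3R/4}$. By Corollary 4, $x_{j+i}\le2K_*\le2\varepsilon$ on $Q_{R/2}$ whenever

$$8(i+1)\frac h{h_0}\log\frac{14h_0^2}{h^2}\le\frac R4 .$$

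For small $\gamma$ this holds for all $i+1\le\gamma Rm/\log m$. □

The theorem makes no assumption about the solution. We first apply it to a problem that one ordinary Newton step would solve.

**Corollary 14.** *Let the boundary value be 1 and $1\le c\le4$. Then $x_*\ge\frac12$, so no bound is active. If $\varepsilon>0$ is a sufficiently small constant, $x_1\equiv\varepsilon$, the stepsizes are admissible, and $m$ is sufficiently large, then*

$$f(x_k)-f(x_*)\ge\tfrac1{100}\qquad\text{for all }k\le\gamma m/\log m .$$

*The same holds for every $0<x_1\le1$ that equals $\varepsilon$ on the central cube of half-width $\frac13$.*

**Proof.** Optimality gives $\Delta x_*\le c\le4$. By the maximum principle, $x_*(p)\ge1-2p_1(1-p_1)\ge\frac12$.

Apply Theorem 13 with $\Lambda=4$, $R=\frac14$, and $o$ the center of the domain. It gives $x_*-x_k\ge\frac14$ on $Q_{1/8}$. The smallest Dirichlet eigenvalue of $-\Delta$ is at least 8, and $\int_{Q_{1/8}}1\ge\frac1{25}$ for large $m$. Hence

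$$f(x_k)-f(x_*)\ge\tfrac12\int|\nabla(x_k-x_*)|^2\ge4\int(x_k-x_*)^2\ge\tfrac1{100}.\qquad\square \tag{6.1}$$

If the solution touches the obstacle, the starting point can be arbitrarily close to it.

**Corollary 15.** *Let $c\equiv1$, and let the boundary value be $\frac1{32}$. For each $\theta\in(0,\frac1{200}]$ there are $\varepsilon_\theta,\gamma_\theta>0$ with the following property. For all large $m$ there is a starting point with $x_1\ge\varepsilon_\theta$ and $\|x_1-x_*\|_\infty\le\theta$ such that, for admissible stepsizes,*

$$\|x_k-x_*\|_\infty\ge\theta/4\qquad\text{for all }k\le\gamma_\theta m/\log m .$$

**Proof.** The optimality conditions give $0\le\Delta x_*\le1$, with $\Delta x_*=1$ where $x_*>0$. Let $t_1,\dots,t_{2\nu}$ be the distances from $p$ to the faces of the domain. For small $h$,

$$\tfrac12\big((\tfrac14-p_1)_+^2-h^2\big)\le x_*(p)\le\tfrac14\sum_i(\tfrac25-t_i)_+^2 .$$

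Indeed, the left side has Laplacian 1 where it is positive, and the right side has Laplacian at most 1. Each inequality follows from the maximum principle on the set where it fails.

Thus $x_*$ vanishes near the center and exceeds $\frac1{200}$ near $p_1=\frac18$. By the interior estimate, its difference quotients are bounded, uniformly in $m$, at distance at least $\frac1{16}$ from the boundary. Consequently there are a node $o$ with $|x_*(o)-\theta/2|\le Ch$ and a number $R=\gamma\theta$ such that $Q_{2R}\subset\Omega$ and $x_*\le\theta$ on $Q_{2R}$.

Take $x_1=(x_*-\theta)_++\varepsilon_\theta$, where $\varepsilon_\theta\le\theta/16$ is small enough for Theorem 13. Then $x_1=\varepsilon_\theta$ and $g(x_1)=1$ on $Q_R$. The theorem gives $x_k(o)\le\theta/8$, and the result follows. □

Finally we treat $\nu=2$ with no lower bound on the stepsizes. Recall that the method of [2, Fig. 10] takes the unit step whenever it is strictly feasible and satisfies (2.2).

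**Theorem 16.** *Let $\nu=2$, let the boundary value be 1, and let $\sigma_l<\frac12$. For each sufficiently small $\varepsilon>0$ and all sufficiently large $m$, there are a load $1\le c\le3$ and a starting point $\varepsilon/2\le x_1\le2\varepsilon$, both depending on $m$, with the following properties. The unit step from $x_1$ is strictly feasible and satisfies (2.2). If it is taken, then for all later stepsizes in $(0,1]$,*

$$f(x_k)-f(x_*)\ge\tfrac1{100}\qquad\text{for all }k\le\gamma m/\log m .$$

**Proof.** Let $o$ be the center of the square. Let $g^0,V,s^0,w^0$ belong to the first step for the load $2$ and the starting point $\varepsilon$.

At nodes adjacent to the boundary, $g^0<0$, $V=0$ and $Lw^0=-2$. At the other nodes, $V=2/\varepsilon$ and $Lw^0=0$. The function equal to 1 on the boundary and 0 in $\Omega$ is a subsolution of these equations, strictly so next to the boundary. Since $\Omega$ is connected, $w^0>0$.

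Now compare $w^0\le1$ with the supersolution

$$e^{-(1/2-h)/\sqrt\varepsilon}\sum_i2\cosh\big((p_i-\tfrac12)/\sqrt\varepsilon\big)$$

on the nodes not adjacent to the boundary. For $h\le\sqrt\varepsilon$ this gives

$$w^0\le\theta:=11\,e^{-1/(10\sqrt\varepsilon)}\quad\text{on }Q_{0.4}.$$

By the equation and the interior estimate, $|\Delta w^0|+|Dw^0|\le C\theta/\varepsilon$ on $Q_{0.35}$.

Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to 0 on $Q_{1/4}$ and to 1 outside $Q_{0.3}$. For $h^2\le\theta$ define

$$w=\chi w^0+(1-\chi)h^2,\qquad-\Delta s=g^0_--Vw,\qquad x_1=w-s,\qquad c=\Delta w-Vs,$$

with $s=0$ on the boundary. Then $|w-w^0|\le\theta$ and $|\Delta(w-w^0)|\le C\theta/\varepsilon$. Since $\Delta(s-s^0)=V(w-w^0)$, the maximum principle gives $|s-s^0|\le C\theta/\varepsilon$. Hence

$$|x_1-\varepsilon|\le C\theta/\varepsilon,\qquad|c-2|\le C\theta/\varepsilon^2,$$

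and the stated bounds on $c$ and $x_1$ hold for small $\varepsilon$.

For the new data, $g(x_1)=Vx_1-g^0_-$. The two terms have disjoint supports, so $V_1=V$, and $s$ is the Newton direction at $x_1$. Since $w>0$, the unit step is strictly feasible and involves no reflection. It decreases $f$ by at least $\lambda^2/2$, so (2.2) holds.

Thus $x_2=h^2$ on $Q_{1/4}$. Corollary 4 with $K=h^2$ gives $x_k\le2h^2$ on $Q_{1/8}$ for $2\le k\le\gamma m/\log m$. As in Corollary 14, $x_*\ge\frac12$, and (6.1) completes the proof. □

## 7. Concluding remarks

The convergence theory of [2] cannot be supplemented by a mesh-independent iteration bound for obstacle problems, or by any bound of order $m^{a}$ with $a<1$, for the Newton iteration of Fig. 1. The cause is that a region where the iterate is small is screened from the forces that should lift it. Inside the region the load drives the iterate toward the obstacle, which strengthens the screening. The distance to the obstacle falls to $O(h^2)$ while the region shrinks by only $O(\varepsilon^{1/8})$. From then on the region recedes by $O(\log m)$ layers of nodes per iteration on average.

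These results do not conflict with the experiments in [2,3]. Those concern two-sided bounds and particular starting points, and we have made no attempt to obtain realistic constants.

Several questions remain open. We prove no matching upper bound, and we do not know whether the factor $\log m$ is needed. We do not treat finite upper bounds, stepsizes greater than one, or an active trust region. For $\nu=2$ and fixed data we have not covered arbitrarily short steps satisfying (2.1). Sections 3 and 5 hold for all stepsizes in $(0,1]$, so that case requires only a two-dimensional replacement for Lemma 6.
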